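# Why Cross-Entropy Needs Warmup-Stable-Decay: From Token Uncertainty to a River Valley Loss Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2024) explained the Warmup-Stable-Decay (WSD) schedule by conjecturing that a mix of deterministic and stochastic tokens shapes the pretraining loss into a *river valley*. We derive this landscape, and its consequences for training, from the cross-entropy loss and its own sampling noise. For every log-linear model on such mixed data, we prove a two-sided loss law for the last iterate of SGD. It holds for every bounded schedule, including learning rates beyond the stability threshold. WSD with inverse-proportional decay reaches excess loss $\Theta(1/T)$, tuned cosine decay reaches $\Theta(T^{-3/4})$, and no horizon-free schedule beats $T^{-1/2}$. The elevated loss curve of WSD is also *necessary*: a bounded schedule that ends at loss $O(1/T)$ must spend a constant fraction of training at constant excess loss. The landscape and the $T^{-1/2}$ barrier extend to nonconvex networks with bounded derivatives and a nondegenerate tangent kernel. Finally, we characterize the sets of compute budgets that one run can serve at the optimal rate, and show that WSD-S does so for geometrically spaced budgets.

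## 1 Introduction

A cosine schedule must know the length of training before the first step. The WSD schedule (Hu et al., 2024) postpones that decision by holding the learning rate constant and decaying it only when a checkpoint is wanted. Its loss stays high for most of the run and then falls quickly.

Wen et al. (2024) proposed an explanation. If the loss looks like a steep valley with a slowly descending river, a large learning rate moves quickly downstream while bouncing between the hillsides, and the decay removes the bouncing. They attributed the river to deterministic tokens and the hillsides to stochastic ones, and constructed a river for a tabular bigram model. Their SGD theorems assume the landscape, together with a straight river, small steps, and Gaussian noise orthogonal to the river. The link from data to schedules was left open:

*Does a mix of deterministic and stochastic tokens, by itself, make WSD better than the alternatives? Could another schedule end equally well without the elevated loss?*

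We answer both questions without assuming anything about the landscape or replacing the noise by a model.

1. **The river valley is a consequence of the data.** Mixed data produces a generalized river in every regular model, convex or not (Theorem 3.1).
2. **The loss is a river term plus a hill term.** For log-linear models we bound both terms from above and below, for every bounded schedule and without logarithmic factors (Theorem 3.2).
3. **An elevated loss is necessary.** The final loss times the root mean square of the loss curve is at least $c/T$ (Corollary 3.4). A related inequality holds for nonconvex networks (Theorem 4.1).
4. **One run can serve many budgets exactly when they leave long gaps.** This identifies when WSD-S, the rollback-free variant of Wen et al., can be rate-optimal (Theorem 5.1).

On *every* log-linear model with mixed data, the rates are as follows.

| Schedule, with tuned peak | Excess loss after $T$ steps |
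|---|---|
| Any horizon-free schedule | $\ge cT^{-1/2}$ for infinitely many $T$ |
| Constant, or cosine decay to a fixed fraction of the peak | $\Theta(T^{-1/2})$ |
| Linear decay to zero | $\Theta(T^{-2/3})$ |
| Cosine decay to zero | $\Theta(T^{-3/4})$ |
| WSD with inverse-proportional decay | $\Theta(T^{-1})$ |

## 2 Related Work

**Learning Rate Schedules.** Schaipp et al. (2025) observed that a convex worst-case bound resembles the WSD loss curve, and Grimmer and Shen (2026) computed the exact worst case for smooth convex SGD with short steps. For convex Lipschitz losses, Kornowski and Shamir (2026) proved that ignorance of the horizon costs a factor $\Theta(\sqrt{\log T})$ in the worst-case rate. We find a factor $\sqrt T$ on each fixed problem in our class.

For least squares, Ge et al. (2019) separated horizon-aware schedules from horizon-free ones. Li et al. (2025, 2026), Bordelon and Mori (2026) and Colomban et al. (2026) derived loss laws and optimal schedules under power-law spectra. Our law has the form of the functional scaling law of Li et al. (2025): a function of the summed learning rate plus a convolution of the noise. Here the slow term comes from softmax saturation and needs no spectral assumption.

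**Optimization of Cross-Entropy.** Soudry et al. (2018) and Nacson et al. (2019) analyzed separable data with small steps. Wu et al. (2024) and Emmanouilidis et al. (2026) allowed large steps, and the latter bound the best SGD iterate by $\tilde O(1/T)$. Bach (2014) and Tsiolis et al. (2026) studied problems with a finite minimizer.

The closest work is Ji and Telgarsky (2018). They split general binary data into a separable part and a strongly convex part. For full-batch descent with small steps they proved an upper bound $O(1/T+\log^2T/\sum_k\eta_k)$. Thrampoulidis (2024) developed the corresponding geometry for next-token prediction. Our decomposition of the loss is a multiclass version of theirs. The stochastic dynamics and the lower bounds are the new part.

**Theoretical Understanding of the Landscape.** Davis et al. (2024) constructed ravines near degenerate minimizers, and Lu et al. (2026) studied momentum in a river valley. Lee et al. (2026) obtained a river from peaked target distributions in a specific model and compared schedules on it.

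Our proofs borrow three ideas. We turn drift into exponential moments as in Hajek (1982). We use that a perceptron-like step cannot increase a squared norm by much (Block and Levin, 1970). Our corrected river coordinate is a first-order version of the limit map of Katzenberger (1991) and Li et al. (2022).

## 3 Theoretical Analysis of Cross-Entropy on Mixed Data

**Intuition and Outline.** A model must learn which tokens cannot follow a context, and how to divide probability among those that can. The first task has its optimum at infinity. Its gradient and noise vanish together, so it favors large steps forever. The second has a finite optimum and persistent noise, so it favors small steps. One learning rate has to serve both. We first separate the two tasks, then describe the landscape and the dynamics.

### 3.1 Setting and Assumptions

Let $P$ be a distribution on finitely many contexts $x$ and tokens $y$, with $P(x)>0$ for every context. Given arbitrary features $\phi(x,y)\in\mathbb R^d$ and offsets $b(x,y)$, set
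$$q_\theta(y|x)\propto e^{\langle\theta,\phi(x,y)\rangle+b(x,y)},\qquad \ell_{x,y}(\theta)=-\log q_\theta(y|x).$$
The excess loss is $\ell=\mathbb E_P\,\ell_{x,y}-\inf_\theta\mathbb E_P\,\ell_{x,y}$. Consider the cone
$$\mathcal C=\{u:\langle u,\phi(x,y)-\phi(x,y')\rangle\ge0\ \text{ for all }(x,y)\in\operatorname{supp}P\text{ and all }y'\}.$$
A pair $(x,y')$ is *excluded* if some $u\in\mathcal C$ makes one of its inequalities strict. Let $\mathcal E$ be the set of excluded pairs. Let $\mathcal Y_x\supseteq\operatorname{supp}P(\cdot|x)$ be the tokens not excluded after $x$.

**Assumption 1 (Mixed Data).** $\mathcal E\neq\emptyset$, and some context has two tokens of positive probability with different features.

With one-hot features, this says only that some continuation is impossible and some context is ambiguous. Define
$$S=\operatorname{span}\{\phi(x,y)-\phi(x,y'):y,y'\in\mathcal Y_x\},\qquad F=S^\perp,$$
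with orthogonal projections $P_S,P_F$. The *river component* and the *hill component* are
$$r(\theta)=-\mathbb E_P\log q_\theta(\mathcal Y_x|x),\qquad h(\theta)=-\mathbb E_P\log\frac{q_\theta(y|x)}{q_\theta(\mathcal Y_x|x)}-\text{const},$$
where the constant makes $\inf h=0$. Lemma A.1 shows that $\ell=r+h$.

A model is a map $\theta=\psi(w)$ from weights $w\in\mathbb R^p$, and its loss is $L=\ell\circ\psi$. It is *log-linear* if $\psi$ is the identity. This case covers $n$-gram tables, a softmax head on frozen features, and the linearization of any network.

**Assumption 2 (Regular Model).** The map $\psi$ is smooth, and there are $\Gamma\ge1$ and $\beta\in[0,\Gamma]$ such that, everywhere,
$$\Gamma^{-1}I\preceq\partial\psi\,\partial\psi^\top\preceq\Gamma I,\qquad \|\partial^2\psi\|\le\beta,\qquad\|\partial^3\psi\|\le\beta.$$

Log-linear models are regular with $\beta=0$. A trainable logit table plus any smooth network with three bounded derivatives is also regular. For a two-layer tanh network of width $n$ with fixed read-out weights $\pm n^{-1/2}$, this gives $\Gamma=O(1)$ and $\beta=O(n^{-1/2})$.

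We run SGD with independent samples from $P$, a fixed batch size $B$, and a deterministic schedule $\eta_k\ge0$:
$$w_{k+1}=w_k-\frac{\eta_k}{B}\sum_{i=1}^B\nabla(\ell_{x_{k,i},y_{k,i}}\circ\psi)(w_k).$$
Write
$$\varepsilon_k=\mathbb E L(w_k),\qquad \tau_k=1+\sum_{i<k}\eta_i,\qquad H_T(\lambda)=\sum_{k<T}\eta_k^2\,e^{-\lambda(\tau_T-\tau_{k+1})}.$$

Positive constants $c,C$ may depend on $P,\phi,b,B,\psi(w_0),\Gamma$, and on parameters fixed in a statement. They do not otherwise depend on the schedule, and they never depend on $T$, $p$ or $\beta$. The symbol $\asymp$ means equality up to such constants.

### 3.2 The Landscape

Wen et al. define a *generalized river* as a manifold on which the gradient lies in the span of the flattest Hessian eigenvectors, as many as the dimension of the manifold.

**Theorem 3.1.** *Under Assumptions 1 and 2, there is a constant $\delta>0$ such that the following hold on $U=\{L<\delta\}$.*

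1. *The Hessian has $\dim S$ eigenvalues in $[c,C]$, and the others are at most $c/2$ in absolute value. The projection $\Pi$ onto the top $\dim S$ eigenvectors satisfies $\|\partial\Pi\|\le C$.*
2. *The set $\mathcal M=\{w\in U:\Pi\nabla L=0\}$ is a manifold of dimension $p-\dim S$ and contains points of arbitrarily small loss.*
3. *On $\mathcal M$, the flat eigenvalues are $O(L)$, $\|\nabla L\|\asymp L$, and $h\le CL^2$.*

Appendix A.2 contains the proof. The ratio of flat to sharp curvature tends to zero downstream. So does $\|\nabla L\|\,\|\partial\Pi\|$, which plays the role of the spinning parameter of Wen et al.

### 3.3 Stochastic Gradient Descent Dynamics

**Theorem 3.2 (Loss Law).** *Consider a log-linear model under Assumption 1, and fix any $\bar\eta>0$. There are constants $\lambda_-,\lambda_+>0$ such that, for every schedule with $\eta_k\le\bar\eta$ and every $T$,*
$$\frac c{\tau_T}\le\mathbb E\,r(w_T)\le\frac C{\tau_T},$$
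$$cH_T(\lambda_+)-\frac C{\tau_T^2}\le\mathbb E\,h(w_T)\le CH_T(\lambda_-)+\frac C{\tau_T^2}.$$
*Consequently,*
$$c\Big(\frac1{\tau_T}+H_T(\lambda_+)\Big)\le\varepsilon_T\le C\Big(\frac1{\tau_T}+H_T(\lambda_-)\Big).$$

Up to constants, the loss from impossible tokens depends only on the sum of the learning rates. The loss from ambiguous tokens is governed by the recent learning rates. This holds even when the two kinds of token share all their parameters.

*Proof Sketch.* Large oscillations reweight the gradients of the excluded tokens, so a step need not decrease $r$. We track instead the distance to the moving polyhedron on which all excluded margins exceed $\log\tau_k$. The restoring force grows exponentially with this distance and overcomes the reweighting. This requires *all* exponential moments of the oscillation, which we obtain at every learning rate. Appendix A.3 gives the full proof.

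### 3.4 Stable Phase and Decay Phase

Fix $\rho\in(0,1)$ and $0<\gamma\le\lambda_-/2$. The *WSD schedule* of length $T$ and peak $\eta$ equals $\eta$ except in its last $\lceil\rho T\rceil$ steps, the $i$-th of which uses $(1/\eta+\gamma i)^{-1}$. This is the inverse-proportional decay of Wen et al. It ends at a learning rate of order at most $1/T$, as in their theory, whereas their experiments stop at a tenth of the peak. We omit warmup, since Theorem 3.2 needs none.

**Corollary 3.3.** *In the setting of Theorem 3.2:*

1. *WSD with peak $\bar\eta$ has $\varepsilon_T\le C/T$. Every schedule bounded by $\bar\eta$ has $\varepsilon_T\ge c/T$.*
2. *Fix $f:[0,1)\to(0,1]$ with $f(t)\asymp(1-t)^\alpha$, where $\alpha\ge0$. For $\eta_k=\eta f(k/T)$,*
$$\inf_{0<\eta\le\bar\eta}\varepsilon_T\asymp T^{-(\alpha+1)/(\alpha+2)}.$$

The choices $\alpha=0,1,2$ give the middle rows of the table.

**Corollary 3.4 (The Elevated Loss Is Necessary).** *In the setting of Theorem 3.2, for every $T\ge1$,*
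$$\varepsilon_T\cdot\Big(\frac1T\sum_{k<T}\varepsilon_k^2\Big)^{1/2}\ge\frac cT.$$
*WSD attains this bound up to a constant for every peak in $[T^{-1/3},\bar\eta]$. If $\varepsilon_T\le A/T$, then $\varepsilon_k\ge c_A$ for at least $c_AT$ steps $k<T$, where $c_A>0$ depends also on $A$.*

Both corollaries are proved in Appendix A.4. The conflict disappears for pure data. If $S=\{0\}$, a constant learning rate gives $\varepsilon_k=O(1/k)$ at every step. If $\mathcal E=\emptyset$, a schedule of order $1/k$ does so (Remark A.7).

## 4 Token Uncertainty Limits Every Regular Network

A horizon-free schedule is a single infinite sequence $(\eta_k)$, judged at every step. The obstruction to such schedules does not depend on convexity.

**Theorem 4.1.** *Under Assumptions 1 and 2, there is a constant $c_0>0$ such that every schedule with $\beta\eta_k\le c_0$ satisfies*
$$\varepsilon_T\ge c\exp\Big(-C\sum_{k<T}\varepsilon_k^2\Big)\quad\text{for all }T.$$
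*In particular, $\limsup_{T\to\infty}\sqrt T\,\varepsilon_T\ge c$.*

For log-linear models the condition is empty, so unbounded schedules are covered too. The next theorem shows that the exponent $1/2$ is sharp and bounds the loss of WSD.

**Theorem 4.2.** *Under Assumptions 1 and 2, there are constants $\eta_*,\lambda_->0$ such that every schedule with $\eta_k\le\eta\le\eta_*$ satisfies*
$$\varepsilon_T\le C\Big(\frac1{\tau_T}+H_T(\lambda_-)+\beta\eta+\eta^2\Big).$$
*WSD with a suitable peak has $\varepsilon_T\le C(\sqrt{\beta/T}+T^{-2/3})$. For a large constant $k_0$, the horizon-free schedule $\eta_k=(k+k_0)^{-1/2}$ has $\varepsilon_T\le C/\sqrt T$ for all $T\ge1$.*

The proofs are in Appendices A.5 and A.6. For $\beta>0$, tuned WSD therefore beats every horizon-free schedule covered by Theorem 4.1 by a factor $c\beta^{-1/2}$ at infinitely many budgets. In the two-layer example this factor is at least $cn^{1/4}$.

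**Future Extensions.** Assumption 2 is global and does not hold for standard transformers, so the conjecture of Wen et al. remains open for them. We treat finitely many contexts and exactly impossible continuations, and our constants may be very large. The lower bounds concern the last iterate of plain SGD, and do not cover averaging or Adam. We do not know whether the term $\beta\eta$ is necessary.

## 5 WSD-S: Which Budgets Can One Run Serve?

Given budgets $0=T_0<T_1<T_2<\cdots$, WSD-S runs one WSD cycle on each gap $[T_{j-1},T_j)$, starting from the previous decayed checkpoint. An oracle that trains separately for each budget reaches $\Theta(1/T_i)$.

**Theorem 5.1.** *In the setting of Theorem 3.2, some single schedule bounded by $\bar\eta$ satisfies $\sup_iT_i\,\varepsilon_{T_i}<\infty$ if and only if*
$$\inf_{i\ge1}\ \frac{\max_{j\le i}(T_j-T_{j-1})}{T_i}>0.$$
*If $\inf_{i\ge1}T_{i+1}/T_i>1$, then WSD-S is such a schedule.*

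Appendix A.4 contains the proof. Doubling budgets, as in the experiments of Wen et al., need no rollback to match the oracle's rate. For an infinite sequence of evenly spaced budgets, no single run matches it.

## 6 Conclusion

Impossible and ambiguous tokens together turn the cross-entropy loss of a regular model into a river valley, and they hold horizon-free SGD to the rate $T^{-1/2}$. In log-linear models, WSD reaches $1/T$. Every bounded schedule that does so must keep its loss elevated for a constant fraction of the run.

## A Omitted Proofs

### A.1 Notation

We write $|\cdot|$ for Euclidean and operator norms, and $R=\max|\phi(x,y)-\phi(x,y')|$. In one-step estimates we drop the index $k$, mark the next value by $+$, and put $\Delta f=f^+-f$. The conditional expectation given $w_k$ is $\mathbb E_k$.

Let $G$ be the batch average of $\nabla\ell_{x,y}(\theta)$, and let $J=\partial\psi$ and $K=JJ^\top$. Then $w^+=w-\eta J^\top G$. We write $K_{SS},K_{FS},\dots$ for the blocks of $K$.

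For $j=(x_j,y')\in\mathcal E$, put $q_j=q_\theta(y'|x_j)$ and $a_j=P_F(\phi(x_j,y)-\phi(x_j,y'))$ with $y\in\mathcal Y_{x_j}$. The choice of $y$ does not matter, and $|a_j|\le R$. Define
$$g=\sum_jP(x_j)q_j,\qquad m(z)=\min_j\langle a_j,z\rangle,$$
$$Z_t=\{z\in F:m(z)\ge t\},\qquad X=\operatorname{dist}(\theta,Z_0).$$

### A.2 Landscape Analysis

**Lemma A.1.** *There is $u\in F$ with $m(u)\ge1$. The function $h$ depends only on $P_S\theta$. On $S$ it has a positive definite Hessian and satisfies $h(v)\ge c|v|-C$. Moreover, $\ell=r+h$.*

*Proof.* For any vector in $\mathcal C$, all tokens in $\mathcal Y_x$ have the same score, so $\mathcal C\subseteq F$. Summing one witness for each excluded pair and rescaling gives $u$.

By definition $h$ depends only on $P_S\theta$. Its Hessian is an average of covariances of $\phi(x,\cdot)$ under distributions with support $\mathcal Y_x$, so it is positive definite on $S$.

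Suppose $v\in S$ has $\langle v,\phi(x,y)-\phi(x,y')\rangle\ge0$ for all supported $(x,y)$ and all $y'\in\mathcal Y_x$. Then $v+tu\in\mathcal C\subseteq F$ for large $t$, so $v=0$. By compactness, every $v\in S$ has one such inner product at most $-c|v|$. This gives the growth bound.

Finally, $r(\theta+tu)\to0$ as $t\to\infty$, while $h$ is unchanged. Hence $\inf(r+h)=0$ and $\ell=r+h$. ∎

By translating $\theta$ and changing the offsets, we assume that the minimizer of $h$ on $S$ is $0$. We write $\theta=v+z$ with $v\in S$ and $z\in F$.

**Lemma A.2.**

(a) *$h(v)\asymp\min(|v|^2,|v|)$, $\langle\nabla h(v),v\rangle\ge h(v)$, and $|\nabla h|\asymp\min(1,|v|)$. In particular, $|\nabla h|^2\le Ch$.*

(b) *$|G|\le R$ and $-P_FG=\sum_jn_jq_ja_j$, where $n_j$ is the fraction of the batch with context $x_j$. Also $\sum_jn_jq_j\le\min(1,Cg)$. There are two batches, each of probability at least $c$, whose values of $G$ differ by a fixed nonzero vector of $S$.*

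(c) *The logarithms of $q_j$, $g$ and $r$ are $R$-Lipschitz. We have $c\min(1,r)\le g\le\min(1,r)$, and $|\nabla^ir|\le Cg$ for $i=1,2,3$. Also $|P_F\nabla r|\ge cg$ and $|\nabla\ell|\asymp g+\min(1,|v|)$.*

(d) *$q_j\le Ce^{R|v|-\langle a_j,z\rangle}$ and $r\le Ce^{R|v|-m(z)}$. If $j$ attains $m(z)$, then $q_j\ge ce^{-R|v|}\min(1,e^{-m(z)})$.*

(e) *$-m(z)\le\log\ell+C(1+\ell)$ and $|v|\le X\le C(1+\ell)$. Every supported sample loss is at most $C$ on $Z_0$.*

*Proof.* (a) follows from Lemma A.1, convexity, and the boundedness of $\nabla h$ and $\nabla^2h$.

(b) Use $-\nabla\ell_{x,y}=\sum_{y'}q_\theta(y'|x)(\phi(x,y)-\phi(x,y'))$. For the two batches, take $B$ copies of each of the two samples in Assumption 1.

(c) For a context with excluded tokens, let $o_x=(1-q_\theta(\mathcal Y_x|x))/q_\theta(\mathcal Y_x|x)$. The gradients of $\log q_j$ and $\log o_x$ are differences of convex combinations of the features of one context, so they have norm at most $R$. Their higher derivatives are bounded.

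Context $x$ contributes $\log(1+o_x)$ to $r$ and $o_x/(1+o_x)$ to $g$. The first derivative of $t\mapsto\log(1+e^t)$ is $e^t/(1+e^t)\le\log(1+e^t)$, and the next two are bounded by the first in absolute value. This gives the claims up to the bound on $\nabla^ir$. By (b), $-\langle\nabla r,u\rangle\ge g$, so $|P_F\nabla\ell|=|P_F\nabla r|\ge cg$. The last claim follows from (a) and $|\nabla h|\le|\nabla\ell|+Cg$.

(d) At $v=0$, the logit of $j$ relative to those of $\mathcal Y_{x_j}$ is $-\langle a_j,z\rangle+O(1)$. This gives the bounds at $v=0$, and (c) extends them.

(e) If $j$ attains $m(z)$, then $ce^{-m(z)-R|v|}\le o_{x_j}\le e^{C\ell}-1\le C\ell e^{C\ell}$. Since $|v|\le C(1+\ell)$, the first claim follows. The second follows from $z+(-m(z))_+u\in Z_0$. On $Z_0$, no logit exceeds a supported logit by more than $C$. ∎

**Proof of Theorem 3.1.** On $U$ we have $|v|\le C\sqrt\delta$ and $g\le\delta$. Put $J_S=P_SJ$ and $e=g+|v|$. By Lemma A.2,
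$$\nabla L=J_S^\top\nabla h+O(g),\qquad \nabla^2L=J_S^\top\nabla^2h\,J_S+O(e),\qquad|\nabla^3L|\le C.$$
The main term of the Hessian has rank $\dim S$, and its nonzero eigenvalues are bounded above and below. Let $\Pi_0$ project onto its range. For small $\delta$, Weyl's inequality gives the eigengap and bounds the flat eigenvalues by $Ce$. The contour integral formula for spectral projections gives $|\Pi-\Pi_0|\le Ce$ and $|\partial\Pi|\le C$.

It follows that $J_S$ is injective on the range of $\Pi$. Hence $\mathcal M$ is the zero set of $\Xi=J_S\Pi\nabla L:U\to S$. We have
$$\Xi=K_{SS}\nabla h+O(g+|v|^2),\qquad \partial\Xi=K_{SS}\nabla^2h\,J_S+O(e).$$
The derivative is onto, so $\mathcal M$ is a manifold of codimension $\dim S$. The first formula gives $|v|\le Cg$ on $\mathcal M$, which implies part 3.

It remains to find points of $\mathcal M$. The map $\psi$ is onto, because any segment $\theta(t)$ lifts through the equation $\dot w=J^\top K^{-1}\dot\theta$, whose right side is smooth and bounded. Choose $w^\circ$ with $\psi(w^\circ)=tu$, so that $v=0$ and $g^\circ=g(tu)\to0$ as $t\to\infty$.

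Consider $\tilde\Xi(\xi)=\Xi(w^\circ+J_S(w^\circ)^\top\xi)$ for $\xi\in S$. We have $\tilde\Xi(0)=O(g^\circ)$. Near $0$, the derivative of $\tilde\Xi$ is within $O(g^\circ+|\xi|)$ of $N=K_{SS}\nabla^2h\,K_{SS}|_{w^\circ}$, and $|N^{-1}|\le C$. For large $t$, the map $\xi\mapsto\xi-N^{-1}\tilde\Xi(\xi)$ is therefore a contraction of a ball of radius $Cg^\circ$. Its fixed point gives a point of $\mathcal M$ with loss $O(g^\circ)$. ∎

### A.3 Proof of Theorem 3.2

Here $w=\theta$ and $\eta\le\bar\eta$. We first control the oscillation.

**Lemma A.3.** *For every $\lambda>0$, $\sup_k\mathbb Ee^{\lambda X_k}\le C_\lambda$.*

*Proof.* Let $\hat\ell\ge0$ be the batch average of the sample losses, and let $\pi$ be the projection of $w$ onto $Z_0$. Convexity and Lemma A.2(e) give $\langle G,w-\pi\rangle\ge\hat\ell(w)-C$. Hence $(X^+)^2\le X^2-2\eta\hat\ell(w)+C\eta$. For $X>0$,
$$X^+-X\le\frac{(X^+)^2-X^2}{2X}\le\frac{C\eta}X-\eta\,\frac{\hat\ell(w)}X.$$
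Once $X$ exceeds a constant, the ratio $\hat\ell(w)/X$ lies in $[0,C]$ and has conditional mean at least $c$, by Lemma A.2(b,e). Bounding the exponential by its chord on $[0,C\lambda\bar\eta]$ gives $\mathbb E_ke^{-\lambda\eta\hat\ell/X}\le e^{-c_\lambda\eta}$. Thus
$$\mathbb E_ke^{\lambda X^+}\le e^{\lambda X}e^{\eta(C\lambda/X-c_\lambda)}\le e^{\lambda X}e^{-c_\lambda\eta/2}$$
above a threshold depending on $\lambda$. Below the threshold, use $|\Delta X|\le R\eta$.

Together these give $\mathbb E_ke^{\lambda X^+}\le(1-c_\lambda\eta)e^{\lambda X}+C_\lambda\eta$ for new constants with $c_\lambda\bar\eta\le1$. Induction finishes the proof. ∎

The next lemma is the main step.

**Lemma A.4.** *Let $D_k=\operatorname{dist}(z_k,Z_{\log\tau_k})$. For every $\lambda>0$, $\sup_k\mathbb Ee^{\lambda D_k}\le C_\lambda$. Consequently $\mathbb E\,r(w_k)^i\le C_i\tau_k^{-i}$ for every $i\ge1$.*

*Proof.* Put $s_j=\log\tau-\langle a_j,z\rangle$, and let $*$ be an index maximizing $s_j$. Translation along $u$ shows that
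$$D\le|u|(s_*)_+,\qquad D\le X+|u|\log\tau.\tag{1}$$

Let $\tilde D=\operatorname{dist}(z^+,Z_{\log\tau})$. The projection $\pi$ of $z$ onto $Z_{\log\tau}$ has $\langle a_j,\pi-z\rangle\ge s_j$. Expanding $|z^+-\pi|^2$ with Lemma A.2(b) gives
$$\tilde D^2\le D^2+\eta\sum_jn_jq_j(\bar\eta R^2-2s_j).$$
By Lemma A.2(d), $q_j\le Ce^{RX}e^{s_j}/\tau$. The function $s\mapsto e^s(\bar\eta R^2-2s+s_+)_+$ is bounded on $\mathbb R$. Therefore
$$\tilde D^2\le D^2+C\eta e^{RX}/\tau-\eta\,n_*q_*(s_*)_+.\tag{2}$$
If $D\ge1$, then (1) and Lemma A.2(d) give $s_*\ge c\sqrt{1+D^2}$ and
$$q_*\ge c\,e^{-RX}\min(\tau,e^{D/|u|})/\tau.$$
Also $\mathbb E_kn_*\ge c$.

Let $\Phi=\exp(\lambda\sqrt{1+D^2})$. Since $|\tilde D-D|\le R\bar\eta$, the derivative of $t\mapsto\exp(\lambda\sqrt{1+t})$ between $D^2$ and $\tilde D^2$ is comparable to $\Phi/\sqrt{1+D^2}$, with constants depending on $\lambda$. Replacing $\tau$ by $\tau^+$ increases the distance by at most $|u|\eta/\tau$, which adds at most $C_\lambda\Phi\eta/\tau$. So (2) and the mean value theorem give
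$$\mathbb E_k\Delta\Phi\le\frac\eta\tau\,\Phi\Big[C_\lambda e^{RX}-c_\lambda e^{-RX}\min(\tau,e^{D/|u|})\mathbf 1_{D\ge1}\Big].\tag{3}$$

Put $\kappa=\min(1/2,1/(8R|u|))$. If $X\le\kappa D$, then (1) gives $\tau\ge e^{D/(2|u|)}$. For $D\ge1$ the bracket in (3) is then at most
$$C_\lambda e^{D/(8|u|)}-c_\lambda e^{3D/(8|u|)},$$
which is below $-1$ once $D$ exceeds a constant $D_\lambda\ge1$. In all remaining cases $D\le D_\lambda+X/\kappa$. Hence, always,
$$\mathbb E_k\Delta\Phi\le\frac\eta\tau\big(-\Phi+C_\lambda e^{(R+\lambda/\kappa)X}\big).$$

By Lemma A.3, $Y_k=\mathbb E\Phi_k$ satisfies $Y_{k+1}\le Y_k+(\eta_k/\tau_k)(C_\lambda-Y_k)$. If $Y_k\ge C_\lambda$, it does not increase. Otherwise $Y_{k+1}\le(1+\bar\eta)C_\lambda$. So $Y_k$ is bounded.

Finally, $m(z)\ge\log\tau-RD$, so $r\le Ce^{RX+RD}/\tau$. Cauchy–Schwarz gives the moment bounds. ∎

**Lemma A.5.** *$\mathbb E\,r(w_T)\ge c/\tau_T$.*

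*Proof.* We have $|\Delta z|\le C\eta g$. By Lemma A.2(d),
$$e^{m(z^+)}\le e^{m(z)}(1+C\eta g)\le e^{m(z)}+C\eta e^{RX}.$$
Lemma A.3 gives $\mathbb Ee^{m(z_T)}\le C\tau_T$. By Markov's inequality, with probability at least $1/2$ both $e^{m(z_T)}\le C\tau_T$ and $X_T\le C$ hold. On this event, $r\ge g\ge c/\tau_T$ by Lemma A.2(d). ∎

**Lemma A.6.** *The bounds on $\mathbb E\,h(w_T)$ in Theorem 3.2 hold.*

*Proof.* *Upper bound.* Let $\Psi=\cosh(\kappa|v|)-1$, now with $\kappa\le\min(1,1/(R\bar\eta))$. We have $\sinh t\,\tanh(t/2)=\cosh t-1$ and $\tanh(\kappa|v|/2)\le\min(1,|v|)$. So Lemma A.2(a) gives $\langle\nabla\Psi,\nabla h\rangle\ge c_1\kappa\Psi$, with $c_1$ independent of $\kappa$. Along a step, $|\nabla^2\Psi|\le4\kappa^2(1+\Psi)$. Taylor's formula yields
$$\mathbb E_k\Delta\Psi\le-c_1\kappa\eta\Psi+C\kappa\eta g\sqrt{\Psi(\Psi+2)}+2\kappa^2\eta^2R^2(1+\Psi).$$
Fix $\kappa$ with $2\kappa\bar\eta R^2\le c_1/4$. Young's inequality gives
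$$\mathbb E_k\Delta\Psi\le-\lambda_-\eta\Psi+C\eta^2+C\eta g^2(\Psi+2),\qquad\lambda_-=c_1\kappa/2.\tag{4}$$
By Cauchy–Schwarz and Lemmas A.3 and A.4, $\mathbb E[g^2(\Psi+2)]\le C\tau^{-2}$. Now unroll (4), apply Lemma A.9, and use $h\le C\Psi$.

*Lower bound.* Put $Y_k=\mathbb Eh(w_k)$. The function $h$ is convex, and strongly convex on $\{|v|\le1+R\bar\eta\}$. The two batches of Lemma A.2(b) give $\mathbb E_k|P_SG|^2\ge c$. Hence
$$\mathbb E_kh^+\ge h-\eta\langle\nabla h,\nabla h+\nabla r\rangle+c\eta^2\mathbf 1_{|v|\le1}\ge h-C\eta(h+g^2)+c\eta^2,$$
where we used $\mathbf 1_{|v|\le1}\ge1-Ch$. If $\eta_k$ is below a small constant $c_2$, this gives, for any large enough $\lambda_+$,
$$Y_{k+1}\ge e^{-\lambda_+\eta_k}Y_k+c\eta_k^2-C\eta_k\tau_k^{-2}.\tag{5}$$
If $\eta_k\ge c_2$, one of the two batches gives $|v^+|\ge c$, so $Y_{k+1}\ge c$. Since $Y_k\le C$ by Lemma A.3, inequality (5) holds in this case too, after enlarging $\lambda_+$ and shrinking $c$. Unroll (5) and apply Lemma A.9. ∎

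Lemmas A.4–A.6 give the bounds on $r$ and $h$, and adding them gives the upper bound on $\varepsilon_T$. For the lower bound, use $\varepsilon_T\ge\mathbb Er+c'\,\mathbb Eh$, with $c'$ small enough that $\mathbb Er$ absorbs the term $C\tau_T^{-2}$. This proves Theorem 3.2. ∎

**Remark A.7.** Lemmas A.3 and A.4 do not use the ambiguous context. If $S=\{0\}$, then $h=0$ and they give $\varepsilon_k\le C/\tau_k$. If $\mathcal E=\emptyset$, then $r=g=0$, and (4) with Lemma A.10 gives $\varepsilon_k\le C\eta_k$ for $\eta_k=(1/\bar\eta+\gamma k)^{-1}$.

### A.4 Proofs of Corollaries 3.3 and 3.4 and Theorem 5.1

Call a positive schedule *gentle* if $1/\eta_{k+1}-1/\eta_k\le\lambda_-/2$ for all $k$. WSD and WSD-S are gentle. For gentle schedules, Theorem 3.2 and Lemma A.10 give
$$\varepsilon_T\le C(1/\tau_T+\eta_{T-1}).\tag{6}$$

**Proof of Corollary 3.3.** WSD with peak $\eta$ has $\tau_T\ge c\eta T$ and $\eta_{T-1}\le1/(\gamma\rho T)$. So (6) gives $\varepsilon_T\le C/(\eta T)$. The lower bound follows from $\tau_T\le1+\bar\eta T$.

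For part 2, put $t=\eta T$, so that $\tau_T\asymp1+t$. If $t<1$, then $\varepsilon_T\ge c$. Otherwise let $N=Tt^{-1/(\alpha+1)}\in[c,T]$. With $i=T-k$, we have $\eta_k\asymp i^\alpha/N^{\alpha+1}$ and $\tau_T-\tau_{k+1}\asymp((i-1)/N)^{\alpha+1}$. For either value of $\lambda_\pm$,
$$H_T(\lambda_\pm)\asymp N^{-2\alpha-2}\sum_{i=1}^Ti^{2\alpha}e^{-\Theta(((i-1)/N)^{\alpha+1})}\asymp\frac1N.$$
Thus $\varepsilon_T\asymp1/t+t^{1/(\alpha+1)}/T$. This is smallest at $t\asymp T^{(\alpha+1)/(\alpha+2)}$. ∎

**Proof of Corollary 3.4.** Write $H_k=H_k(\lambda_+)\le C\varepsilon_k$. Summing $H_{k+1}-H_k\ge\eta_k^2-\lambda_+\eta_kH_k$ gives
$$\sum_{k<T}\eta_k^2\le C\varepsilon_T+C\sum_{k<T}\eta_k\varepsilon_k.$$
Theorem 3.2 and Lemma A.9 give $\varepsilon_k\le C$ and $\varepsilon_0\ge c$. Young's inequality therefore yields $\sum_{k<T}\eta_k^2\le C\sum_{k<T}\varepsilon_k^2$. By Cauchy–Schwarz, $\tau_T\le C(T\sum_{k<T}\varepsilon_k^2)^{1/2}$. The inequality follows from $\varepsilon_T\ge c/\tau_T$.

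If $\varepsilon_T\le A/T$, the mean of $\varepsilon_k^2$ is at least $(c/A)^2$. Since $\varepsilon_k\le C$, the last claim follows.

For WSD, (6) gives $\varepsilon_k\le C(\eta+1/(1+\eta k))$. The mean of $\varepsilon_k^2$ is then at most $C(\eta^2+1/(\eta T))$, which is $O(\eta^2)$ when $\eta\ge T^{-1/3}$. Combining this with $\varepsilon_T\le C/(\eta T)$ proves tightness. ∎

**Proof of Theorem 5.1.** Put $N_j=T_j-T_{j-1}$.

*Sufficiency.* Suppose $\max_{j\le i}N_j\ge\sigma T_i$ for all $i$. Call gap $j$ *long* if $N_j\ge\sigma T_j$. Run a WSD cycle of peak $\bar\eta$ on each long gap, and use learning rate zero elsewhere. Deleting the zero steps leaves a gentle schedule.

Given $i$, a gap $j\le i$ with $N_j\ge\sigma T_i$ is long and ends no earlier than $\sigma T_i$. So the last long gap up to $T_i$ has length at least $\sigma^2T_i$. By (6), $\varepsilon_{T_i}\le C/(\sigma^2T_i)$. For geometrically spaced budgets and small $\sigma$, every gap is long and this schedule is WSD-S.

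*Necessity.* Suppose $\varepsilon_{T_i}\le A/T_i$ for all $i$, and let constants depend on $A$. Put $\mu_j=\tau_{T_j}-\tau_{T_{j-1}}$. Take the shortest suffix of gap $j$ whose learning rates sum to at least $\min(1,\mu_j)$. Every $k$ in it has $\tau_{T_j}-\tau_{k+1}\le1$. By Cauchy–Schwarz,
$$\frac{\min(1,\mu_j)^2}{N_j}\le e^{\lambda_+}H_{T_j}(\lambda_+)\le\frac C{T_j}.\tag{7}$$
If $\mu_j<1$, then $\mu_j\le C\sqrt{N_j/T_j}\le CN_j/\sqrt{T_j}$. Such gaps contribute at most $C\sqrt{T_i}$ to $\tau_{T_i}$.

The river bound forces $\tau_{T_i}\ge cT_i$. For large $i$, the gaps with $\mu_j\ge1$ therefore contribute at least $cT_i/2$. The last of them ends at $T_j\ge cT_i/(2\bar\eta)$, and (7) gives $N_j\ge T_j/C$. This proves the condition for all large $i$. The finitely many remaining ratios are positive. ∎

### A.5 Proof of Theorem 4.1

In a nonlinear model, hill gradients also move $z$. We correct for this. Fix a smooth compactly supported $\chi:S\to S$ with $\chi(v)=v$ for $|v|\le1$, and define
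$$A(w)=K_{FS}K_{SS}^{-1},\qquad \zeta(w)=z-A(w)\chi(v)\in F,\qquad Q=K_{FF}-AK_{SF}.$$
The Schur complement $Q$ satisfies $\Gamma^{-1}I\preceq Q\preceq\Gamma I$.

**Lemma A.8.** *Everywhere, $|\zeta-z|+|\partial\zeta|+|\partial^2\zeta|\le C$ and $|\partial\zeta\,\nabla L|\le CL$. Where $|v|<1$, we have $|\partial^2\zeta|\le C\beta$ and, for all $\xi\in\mathbb R^d$,*
$$\partial\zeta\,J^\top\xi=QP_F\xi+O(\beta|v||\xi|).$$

*Proof.* Assumption 2 gives $|A|\le C$ and $|\partial A|+|\partial^2A|\le C\beta$. The derivative bounds follow by the product rule.

For $|v|<1$, we have $\partial\zeta=(P_F-AP_S)J-\partial A[\cdot]v$ and $(P_F-AP_S)K=QP_F$. This gives the displayed formula. Taking $\xi=\nabla\ell$ yields $|\partial\zeta\,\nabla L|\le C(g+|v|^2)\le CL$. For $|v|\ge1$ the same bound holds because $L\ge c$. ∎

**Step 1: large steps show up in the loss.** Taylor's formula gives $\Delta v=-\eta P_SKG+O(\beta\eta^2)$. If $c_0$ is small, the two batches of Lemma A.2(b) give values of $v^+$ at distance at least $c\eta$. In particular $\mathbb E_k|\Delta v|^2\ge c\eta^2$.

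For $\eta$ below a small constant $c_3$, convexity of $h$ and its strong convexity on bounded sets give
$$\mathbb E_k\Delta h\ge-C\eta|\nabla h||\nabla\ell|-C\eta^2|\nabla h|+c\eta^2\mathbf 1_{|v|\le1}\ge-C\eta L+c\eta^2/2.$$
The last step uses $\eta^2|\nabla h|\le\eta|\nabla h|^2+\eta^3$ and $\mathbf 1_{|v|\le1}\ge1-Ch$.

For $\eta_k\ge c_3$, the two batches and the linear growth of $h$ give $\varepsilon_{k+1}\ge c\eta_k$. Also $\mathbb E\Delta h\ge-\varepsilon_k\ge-\eta_k\varepsilon_k/c_3$. In both cases,
$$c\eta_k^2\le\mathbb Eh_{k+1}-\mathbb Eh_k+C\eta_k\varepsilon_k+C\varepsilon_{k+1}^2.$$
We may assume $\varepsilon_T\le1$, since otherwise the claim is trivial. Summing and applying Young's inequality gives
$$\sum_{k<T}(\eta_k^2+\eta_k\varepsilon_k)\le C\Big(1+\sum_{k<T}\varepsilon_k^2\Big).\tag{8}$$

**Step 2: a small loss needs a long journey.** Fix $j\in\mathcal E$. By Lemma A.8, $\mathbb E_k\Delta\langle a_j,\zeta\rangle\le C(\eta L+\eta^2)$. So (8) gives
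$$\mathbb E\langle a_j,\zeta(w_T)\rangle\le C\Big(1+\sum_{k<T}\varepsilon_k^2\Big).$$
By Lemma A.2(e), $\langle a_j,\zeta\rangle\ge-\log L-C(1+L)$. Jensen's inequality bounds the left side below by $\log(1/\varepsilon_T)-C$. This proves the inequality in the theorem.

If $\varepsilon_k\le a/\sqrt k$ for all large $k$, that inequality gives $\frac12\log T\le Ca^2\log T+O(1)$. Hence $a\ge(2C)^{-1/2}$. ∎

### A.6 Proof of Theorem 4.2

Put $\bar r=\min(1,r(\zeta))$ and $\bar h=\min(1,h)$. Both are $C$-Lipschitz in $w$. In Steps 1–3, $\eta$ denotes the current step size.

**Step 1: near the river.** Suppose $L\le2\delta$ and $\eta\le\eta_*$. The constants in (9)–(11) are uniform over all sufficiently small $\delta$ and $\eta_*$. The whole step stays in $\{|v|<1\}$. Since $|\theta-\zeta|\le C|v|$, we have $\bar r=r(\zeta)\asymp g\asymp r(\theta)$. Also $\bar h=h\asymp|v|^2$.

Lemmas A.2(b) and A.8 give $|\Delta\zeta|\le C\eta(\bar r+\beta|v|+\beta\eta)$ and
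$$\mathbb E_k\Delta\zeta=-\eta QP_F\nabla r(\theta)+O\big(\beta\eta|v|(|v|+\bar r)+\beta\eta^2\big).$$
Since $P_F\nabla r=-\sum_jP(x_j)q_ja_j$, Lemma A.2(c) gives $P_F\nabla r(\theta)=P_F\nabla r(\zeta)+O(\bar r|v|)$. It also gives $|P_F\nabla r(\zeta)|\asymp\bar r$, and $|\nabla^2r|\le C\bar r$ between $\zeta$ and $\zeta^+$. Hence
$$\mathbb E_k\Delta\bar r\le-c\eta\bar r^2+C\eta\bar r^2(|v|+\eta)+C\beta\eta\bar r(\bar h+\eta).$$
Absorbing the second term and applying Young's inequality to the third,
$$\mathbb E_k\Delta\bar r\le-c\eta\bar r^2+C\beta^2\eta(\bar h^2+\eta^2).\tag{9}$$

The Hessian of $h\circ\psi$ is bounded, so
$$\mathbb E_k\Delta\bar h\le-\eta\langle\nabla h,K(\nabla h+\nabla r)\rangle+C\eta^2\le-c\eta\bar h+C\eta\bar r^2+C\eta^2.\tag{10}$$
Using also $|\Delta\bar h|\le C(\eta\bar h^{1/2}+\eta^2)$ and Young's inequality,
$$\mathbb E_k\Delta(\bar h^2)\le-c\eta\bar h^2+C\eta\bar r^4+C\eta^3.\tag{11}$$

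Let $V=\bar r+\Lambda\beta^2\bar h^2$. Choose $\Lambda$ so that the negative term of (11) absorbs twice the $\bar h^2$ term of (9). Then fix $\delta$ so small that the negative term of (9) absorbs twice the $\bar r^4$ term. This gives
$$\mathbb E_k\Delta V\le-c\eta(\bar r^2+\beta^2\bar h^2)+C\beta^2\eta^3\le-c\eta V^2+C\beta^2\eta^3.\tag{12}$$

**Step 2: away from the river.** Put $s=(L-\delta)_+$ and $W=s^5e^L$. By Lemma A.2(c), $|\nabla L|\ge c$ on $\{L\ge\delta\}$. So $\mathbb E_k\Delta L\le-c\eta$ there, once $\eta_*$ is small. Everywhere, $|\Delta L|\le C\eta$. Taylor's formula for $t\mapsto(t-\delta)_+^5e^t$ gives
$$\mathbb E_k\Delta W\le-c\eta e^L(s^4+s^5)+C\eta^2e^L(s^3+s^5+\eta^3).$$
Young's inequality gives $C\eta s^3\le cs^4/2+C'\eta^4$. For small $\eta_*$, the only remaining positive term is $C\eta^5e^L$. It is absorbed when $s\ge1$, and it is $O(\eta^5)$ when $s<1$. Thus, everywhere,
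$$\mathbb E_k\Delta W\le-c\eta W+C\eta^5.\tag{13}$$
In particular $\mathbb EW_k\le C$.

**Step 3: combining the regions.** On $\{L>2\delta\}$ we have $W\ge c$, while $V$ and $\bar h$ are bounded and change by at most $C\eta$. So (10) and (12) hold everywhere after adding $C\eta W$ to their final bounds.

Let $Y_k=\mathbb E(V_k+\Lambda'W_k)$ for a large constant $\Lambda'$. Since $\mathbb EW_k\le C$, Jensen's inequality gives $\mathbb E(V_k^2+W_k)\ge cY_k^2$. Together with (13),
$$Y_{k+1}\le Y_k-c\eta_kY_k^2+C\eta_k(\beta\eta_k+\eta_k^2)^2.$$

Suppose that $\beta\eta_k+\eta_k^2\le\nu+C/\tau_k$ for all $k$, where $0\le\nu\le C$. Lemma A.11 gives $Y_k\le C(\nu+1/\tau_k)$. The global form of (10) then gives, for a constant $\lambda_->0$,
$$\mathbb E\bar h_{k+1}\le e^{-\lambda_-\eta_k}\,\mathbb E\bar h_k+C\eta_k^2+C\eta_k(\nu+1/\tau_k).$$
Unroll this with Lemma A.9 and use $L\le C(\bar r+\bar h+W)$. We obtain
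$$\varepsilon_T\le C\big(1/\tau_T+H_T(\lambda_-)+\nu\big).\tag{14}$$

**Step 4: the schedules.** For a schedule with peak at most $\eta$, take $\nu=\beta\eta+\eta^2$. This proves the first claim.

For WSD, Lemma A.10 gives $H_T(\lambda_-)\le C/T$. The choice $\eta=\eta_*\min((\beta T)^{-1/2},T^{-1/3})$ proves the second claim.

For a large constant $k_0$, the schedule $\eta_k=(k+k_0)^{-1/2}$ is gentle, is bounded by $\eta_*$, and has $\tau_k\asymp1/\eta_k$. So (14) applies with $\nu=0$, and Lemma A.10 proves the third claim. ∎

### A.7 Technical Lemmas

**Lemma A.9.** *If $\eta_k\le\bar\eta$, $\lambda>0$ and $i\in\{0,1,2\}$, then*
$$e^{-\lambda\tau_T}+\sum_{k<T}\eta_k\tau_k^{-i}e^{-\lambda(\tau_T-\tau_{k+1})}\le C_\lambda\tau_T^{-i}.$$

*Proof.* Since $\tau_k\ge1$, we have $\tau_T/\tau_k\le1+\tau_T-\tau_k$. So $\tau_T^i$ times the sum is at most $\int_0^\infty(1+\bar\eta+t)^ie^{-\lambda(t-\bar\eta)}\,dt$. The bound on $e^{-\lambda\tau_T}$ is immediate. ∎

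**Lemma A.10.** *Let $0<\eta_k\le\bar\eta$ and $1/\eta_{k+1}-1/\eta_k\le\lambda/2$. Suppose $Y_{k+1}\le e^{-\lambda\eta_k}Y_k+\eta_k^2$ and $Y_0\le M\eta_0$, where $M\ge2(1+\lambda\bar\eta)^2/\lambda$. Then $Y_{k+1}\le M\min(\eta_k,\eta_{k+1})$ for all $k$. This applies to $Y_k=H_k(\lambda)$.*

*Proof.* If $Y_k\le M\eta_k$, then
$$Y_{k+1}\le\frac{M\eta_k}{1+\lambda\eta_k}+\eta_k^2\le\frac{M\eta_k}{1+\lambda\eta_k/2}\le M\min(\eta_k,\eta_{k+1}).$$
Induction finishes the proof. ∎

**Lemma A.11.** *Let $\eta_k\le1/2$, $0\le\nu\le C$ and $t_k=\nu+1/\tau_k$. If $Y_0\le C$ and $Y_{k+1}\le Y_k-c\eta_kY_k^2+C\eta_kt_k^2$, then $Y_k\le Mt_k$ for a constant $M$.*

*Proof.* We have $1\le t_0$, $t_k\le1+C$, and $t_{k+1}\ge\max(t_k-\eta_kt_k^2,\,2t_k/3)$. Take $M$ large and argue by induction. If $Mt_k/2\le Y_k\le Mt_k$, then
$$Y_{k+1}\le Mt_k-(cM^2/4-C)\eta_kt_k^2\le M(t_k-\eta_kt_k^2)\le Mt_{k+1}.$$
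If $Y_k<Mt_k/2$, then $Y_{k+1}\le Mt_k/2+C(1+C)t_k\le2Mt_k/3\le Mt_{k+1}$. ∎
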